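# Ridge approximation of radial functions in $L^p$, number fields and sparse quadrature formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^p$-approximation of radial functions in the unit ball of $\mathbb R^d$, $d\ge2$, by sums of planar waves with free profiles and directions. In $L^2$ it is known that, up to constants, $m^{d-1}$ waves do no better than polynomials of degree $m$. Oskolkov, who proved this for the disc, expected the same in every $L^p$. We show that for each $p\ne2$ it fails by a power of $m$.

For $1\le p<2$ and large $\tau$, the function $|x|^{i\tau}$ is approximated within $\tau^{-\varepsilon}$ by about $\tau^{d-1-\varepsilon}$ waves, where $\varepsilon=c_0(2-p)$ and $c_0>0$ is absolute. The directions come from totally real number fields of large degree. As a consequence, an explicit radial Weierstrass function has a strictly better exponent of free ridge approximation than polynomials provide, or, in the disc, than equidistributed directions provide. In the disc, for $4/3\le p<2$, the logarithm is essentially the only smooth nonconstant phase with such a saving.

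For $2\le p<\infty$ we find the sharp form of the comparison. The polynomial error of degree $m$ of every radial function is dominated by its error with $cm^\kappa$ waves, where $\kappa=\max\{2d/p-1,\ (d-1)/(p-1)\}$, and this order cannot be increased.

*Math. Subject Classification:* 41A25, 41A30, 41A63, 42B20.

*Keywords:* ridge approximation, radial functions, quadrature formulas, class field towers.

## 1 Introduction

Let $d\ge2$, let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\mathcal S$ be the unit sphere with the invariant probability measure $d\xi$. We write $\mathcal R_n$ for the set of sums of $n$ planar waves,
$$R(x)=\sum_{j=1}^nF_j(x\cdot\xi_j),$$
with arbitrary continuous complex-valued *profiles* $F_j$ and arbitrary *wave vectors* $\xi_j\in\mathcal S$. Let $\mathcal P_m$ be the space of algebraic polynomials of degree at most $m$, and $\|\cdot\|_p$ the norm of $L^p(\mathbb B)$. Put
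$$\mathcal{NRA}_n(f)_p:=\inf_{R\in\mathcal R_n}\|f-R\|_p,\qquad \mathcal{PA}_m(f)_p:=\min_{P\in\mathcal P_m}\|f-P\|_p .$$
For $d=2$, we denote by $\mathcal{ERA}_n(f)_p$ the first infimum restricted to the equidistributed wave vectors $\xi_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$. It is classical that
$$\mathcal{NRA}_{D_m}(f)_p\le\mathcal{PA}_m(f)_p,\qquad D_m:=\binom{m+d-1}{d-1}\asymp m^{d-1},\tag{1}$$
and that $\mathcal{ERA}_{m+1}(f)_p\le\mathcal{PA}_m(f)_p$ in the disc.

K.I. Oskolkov [1] proved that (1) can be reversed for radial functions in the disc when $p=2$: one has $\mathcal{PA}_{3n}(f)_2\le C\,\mathcal{NRA}_n(f)_2$. Konovalov, Leviatan and Maiorov [2] extended this $L^2$ result to all dimensions. The first open problem of [1, §4] concerns $p\ne2$, where Oskolkov expected an analogous theorem.

Behind this problem is the question whether a free choice of directions can help for a function that has no preferred direction. Freedom does help for harmonic functions [3]. It does not improve the order on the Sobolev classes $W^r_p$ in $L^p$ [4].

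For $p=\infty$ the expectation fails for an elementary reason. Support functions of regular $2n$-gons approximate $|x|$ within $O(n^{-2})$, while polynomials of degree $n$ give only the order $n^{-1}$. This gain comes from equidistributed directions. Our main result is that for $p<2$ there is a gain which equidistributed directions cannot give.

**Theorem 1.** *There is an absolute constant $c_0\in(0,\frac12)$ with the following property. Let $d\ge2$, $1\le p<2$, $\alpha\ge0$, $\varepsilon:=c_0(2-p)$ and $f_\tau(x):=|x|^{\alpha+i\tau}$. Then for $\tau\ge\tau_0(d,p,\alpha)$*
$$\mathcal{NRA}_n(f_\tau)_p\le\tau^{-\varepsilon}\qquad\text{if } n\ge\tau^{d-1-\varepsilon}.\tag{2}$$
*In contrast, for some $c=c(d,\alpha)>0$, all large $\tau$ and all $m\le c\tau$, we have $\mathcal{PA}_m(f_\tau)_1\ge c$ and, if $d=2$, $\mathcal{ERA}_m(f_\tau)_1\ge c$.*

The saving changes the exponent of approximation of individual functions.

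**Theorem 2.** *Let $d\ge2$, $s>0$ and*
$$W(x):=|x|^{s+2}\sum_{j=1}^\infty2^{-js}\cos(2^j\log|x|).$$
*For all $1\le p\le\infty$ we have $\mathcal{PA}_m(W)_p\asymp m^{-s}$ and, if $d=2$, $\mathcal{ERA}_m(W)_p\asymp m^{-s}$. Further,*
$$\mathcal{NRA}_n(W)_p\asymp n^{-\frac s{d-1}}\quad(2\le p\le\infty),\qquad \mathcal{NRA}_n(W)_p=O\big(n^{-\frac s{d-1}-\delta}\big)\quad(1\le p<2),$$
*where $\delta=\delta(d,p,s)>0$.*

To describe what remains of Oskolkov's theorem, call an exponent $\kappa\ge0$ *admissible* if there are $c,C>0$ such that
$$\mathcal{PA}_m(f)_p\le C\,\mathcal{NRA}_n(f)_p\quad\text{for all radial } f\in L^p(\mathbb B)\text{ and all } 1\le n\le cm^\kappa.\tag{3}$$
The exponent $0$ is vacuously admissible. Let $\kappa(d,p)$ be the supremum of the admissible exponents. The results of [1, 2] give $\kappa(d,2)=d-1$.

**Theorem 3.** *Let $d\ge2$.*

(a) *For $2\le p<\infty$,*
$$\kappa(d,p)=\begin{cases}\dfrac{2d}p-1,&2\le p\le d,\\[2mm] \dfrac{d-1}{p-1},&d\le p<\infty,\end{cases}$$
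*and this exponent is admissible. Also $\kappa(d,\infty)=0$. For $2\le p\le\infty$, no constant $C$ serves in (3) along a sequence of pairs $(m,n)$ with $n/m^{\kappa(d,p)}\to\infty$.*

(b) *For $1\le p<2$,*
$$c_0(2-p)\le d-1-\kappa(d,p)\le(d-1)(2-p).$$

Thus $\kappa(d,p)=d-1$ only for $p=2$. In the disc, the correct inequality for $2\le p<\infty$ compares $n$ waves with polynomials of degree $Cn^{p-1}$. For $p<2$ we determine the order of the defect as $p\to2$, but not its value.

The last theorem explains the choice of the function in Theorem 1.

**Theorem 4.** *Let $d=2$, and let $\psi\in C^\infty(0,1)$ be a real function which is not of the form $a\log t+b$. There is $c>0$ such that for every $\delta>0$ and all sufficiently large $\tau$*
$$\mathcal{NRA}_n\big(e^{i\tau\psi(|x|)}\big)_{4/3}\ge\tau^{-\delta}\qquad\text{if } n\le c\tau .$$

To prove Theorem 1 we write $f_\tau$ as an integral of planar waves and apply a quadrature formula with too few nodes. Every nonzero frequency of the formula creates an error term which is not small in $L^2$. We arrange that each of these terms is concentrated on a set of small measure. This requires a set of frequencies that has additive structure, so that the nodes are few, and that admits a simultaneous compression of Kakeya type. Rings of algebraic integers give both properties with a power gain.

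The closest phenomenon known to us is the non-rigidity of the Walsh and trigonometric systems in $L^p$, $p<2$, due to Malykhin [5, 7] and Sinai [6]. The paper [7] contains a power saving for the trigonometric system. In those results the approximating subspace is arbitrary, whereas here it must consist of planar waves.

The use of compression to separate $L^p$ from $L^2$ goes back to Fefferman [8]. Digit expansions and random translates are standard in arithmetic Kakeya constructions, see [9]. The idea of carrying a high-dimensional gain to the real line through fields of bounded root discriminant comes from the disproof of the unit distance conjecture, see [10]. It was applied to the Mizohata–Takeuchi problem in [11].

Section 2 lists the analytic facts we need, and Section 3 contains the estimates from below. Sections 4 and 5 prove (2). Section 6 completes the proofs of Theorems 2 and 3.

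## 2 Gegenbauer–Fourier series and other tools

Constants may depend on $d$, $p$ and other fixed data, unless they are called absolute.

**1. Ridge polynomials** (see [12], and [1] for $d=2$). Let $\Pi_k$ be the orthogonal projection of $L^2(\mathbb B)$ onto $\mathcal P_k\ominus\mathcal P_{k-1}$. Let $\mathcal T_k$ be the space of restrictions to $\mathcal S$ of homogeneous polynomials of degree $k$. Then $\mathcal T_k\subset\mathcal T_{k+2}$ and $\dim\mathcal T_k=D_k$. The reproducing kernel of $\mathcal T_k$ in $L^2(\mathcal S)$ is the Gegenbauer polynomial $C_k^{d/2}(\xi\cdot\xi')$, and $C_k^{d/2}(1)=D_k$.

Let $U_k$ be the positive multiple of $C_k^{d/2}$ with $\|U_k(x\cdot\xi)\|_2=1$. Then $U_k(x\cdot\xi)\perp\mathcal P_{k-1}$, and
$$\int_{\mathbb B}U_k(x\cdot\xi)U_k(x\cdot\xi')\,dx=D_k^{-1}C_k^{d/2}(\xi\cdot\xi').$$
It follows that
$$\Big\|\int_{\mathcal S}T(\xi)U_k(x\cdot\xi)\,d\xi\Big\|_2\le D_k^{-1/2}\|T\|_{L^2(\mathcal S)},\tag{4}$$
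with equality for $T\in\mathcal T_k$.

Put $a_k(f,\xi):=\int_{\mathbb B}f(x)U_k(x\cdot\xi)\,dx$, and expand profiles as $F=\sum\hat F(k)U_k$. For $R=\sum F_j(x\cdot\xi_j)$ we get Oskolkov's link with quadrature formulas:
$$\int_{\mathcal S}T(\xi)a_k(R,\xi)\,d\xi=D_k^{-1}\sum_j\hat F_j(k)T(\xi_j),\qquad T\in\mathcal T_k.\tag{5}$$

**2. Radial functions.** Let $\mathcal A$ denote averaging over rotations; it is a contraction in every $L^p$. Put $Z_k:=D_k^{1/2}\int_{\mathcal S}U_k(x\cdot\xi)\,d\xi$. This function vanishes for odd $k$, and the $Z_k$ with even $k$ form an orthonormal basis of the radial functions. Hence
$$\Pi_k\mathcal Af=D_k^{1/2}\Big(\int_{\mathcal S}a_k(f,\xi)\,d\xi\Big)Z_k.\tag{6}$$
For even $k$, $Z_k$ is a normalized Jacobi polynomial $P_{k/2}^{(0,d/2-1)}(2|x|^2-1)$. So $\|Z_k\|_\infty\le C(k+1)^{(d-1)/2}$ by [13, Theorem 7.32.1]. The Cauchy–Schwarz and Hölder inequalities give
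$$\|P\|_p\le Cm^{d/2-d/p}\|P\|_2\qquad\text{for radial }P\in\mathcal P_m,\ p\ge2.\tag{7}$$

**3. Multipliers.** The Cesàro means of sufficiently high order of the series $\sum\Pi_kf$ are uniformly bounded in $L^p(\mathbb B)$ for $1\le p\le\infty$ [14]. Summation by parts therefore gives $M=M(d)$ such that, for every smooth $\beta$ supported in $[1,4]$,
$$\Big\|\sum_k\beta(k/\lambda)\Pi_kf\Big\|_p\le C\|\beta\|_{C^M}\|f\|_p,\qquad\lambda\ge1.\tag{8}$$

**4. Cubature** [15, Chapter 6]. For every $m\ge1$ there is a quadrature formula on $\mathcal S$ which is exact on $\mathcal P_m$, has $c/m$-separated nodes, and has weights $0<w_i\le Cm^{1-d}$. By Jackson's theorem, its error on a smooth function $g$ is at most $C_lm^{-l}\|g\|_{C^l(\mathcal S)}$ for every $l$.

**5. Oscillatory integrals** [16, Chapter VIII]. We call a quantity *negligible* if it is $O(\tau^{-M})$ for every $M$, uniformly in the points and indices involved. Besides stationary phase and van der Corput's lemma, we use the following form of non-stationary phase, on $\mathcal S$ or on a bounded interval.

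Let $1\le N\le\tau^{1/5}$. Let $A$ be a bounded smooth amplitude with compact support, and $\Phi$ a real phase. Suppose that on $\operatorname{supp}A$ the derivatives of $A$ and $\Phi$ of each order $l\ge1$ are $O(N^l)$, and that $|\nabla\Phi|\ge c/N$. Then $\int Ae^{i\tau\Phi}$ is negligible. Indeed, the derivatives of order $l$ of $\nabla\Phi/|\nabla\Phi|^2$ are $O(N^{1+3l})$, so each integration by parts gains a factor $O(N^4/\tau)$.

## 3 $\mathcal{NRA}$ and quadrature formulas: estimates from below

To apply (5) we need a polynomial that vanishes at given nodes and is close to $1$ on average. The standard device of a Christoffel function supplies one.

**Lemma 1.** *For any $\xi_1,\dots,\xi_n\in\mathcal S$ and any $\ell\ge0$ there is $K\in\mathcal T_{2\ell}$ with $0\le K\le1$, $K(\xi_j)=1$ for all $j$, and $\int K\,d\xi\le n/D_\ell$.*

*Proof.* The functions $e_\xi(\xi'):=D_\ell^{-1/2}C_\ell^{d/2}(\xi\cdot\xi')$ are unit vectors in $L^2(\mathcal S)$. Let $K(\xi)$ be the squared norm of the projection of $e_\xi$ onto the span of $e_{\xi_1},\dots,e_{\xi_n}$. Then $0\le K\le1$ and $K(\xi_j)=1$. If $\{t_i\}$ is a real orthonormal basis of this span, then $K=D_\ell^{-1}\sum t_i^2$, which gives the other two properties. ∎

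**Lemma 2.** *Let $1<p<\infty$ and $p^*:=\max\{p,\frac p{p-1}\}$. The exponent $\frac{d-1}{p^*-1}$ is admissible. If $2\le p<2d$, so is $\frac{2d}p-1$.*

*Proof.* Both exponents are at most $d-1$, so we may assume that $n\le cm^{d-1}$ with $c$ small. Let $f$ be radial, $R\in\mathcal R_n$ and $h:=f-R$. By Weierstrass' theorem we may assume that the profiles of $R$ are polynomials.

Take a smooth $\beta_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\beta(t):=\beta_0(t/2)-\beta_0(t)$. Let $\lambda$ run through $m/2,m,2m,\dots$. Since $f=\mathcal Ah+\mathcal AR$ and $\sum_k\beta_0(2k/m)\Pi_k\mathcal AR\in\mathcal P_m$, we have
$$\mathcal{PA}_m(f)_p\le\|h\|_p+\sum_\lambda\Big\|\sum_k\beta(k/\lambda)\Pi_k\mathcal AR\Big\|_p.\tag{9}$$

Fix $\lambda$, and apply Lemma 1 to the wave vectors of $R$ with $\ell=\lfloor\lambda/2\rfloor$. Then $\rho:=\int K\le Cn\lambda^{1-d}\le\frac12$. The polynomial $g:=(\rho-K)/(1-\rho)$ satisfies
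$$\int g=0,\qquad|g|\le2,\qquad\int|g|\le4\rho,\qquad1+g(\xi_j)=0 .$$
Since $a_k(f,\xi)$ does not depend on $\xi$, (5) gives for even $k\ge\lambda$
$$\int a_k(R,\xi)\,d\xi=-\int g(\xi)a_k(R,\xi)\,d\xi=\int g(\xi)a_k(h,\xi)\,d\xi .$$
By (6), the term of (9) with index $\lambda$ is $\|\mathcal Lh\|_p$, where $\mathcal L$ is the linear operator
$$\mathcal Lu:=\sum_k\beta(k/\lambda)D_k^{1/2}\Big(\int g(\xi)a_k(u,\xi)\,d\xi\Big)Z_k .$$

By (4), the inner integral has modulus at most $D_k^{-1/2}\|g\|_{L^2(\mathcal S)}\|\Pi_ku\|_2$. Hence $\|\mathcal L\|_{2\to2}\le C(n\lambda^{1-d})^{1/2}$.

Next, let $M_\xi$ be the operator of averaging over the sections $x\cdot\xi=\mathrm{const}$ of $\mathbb B$. It is a contraction in every $L^p$, and $\Pi_kM_\xi u=a_k(u,\xi)U_k(x\cdot\xi)$. Therefore
$$\mathcal Lu=\int g(\xi)\,\mathcal A\sum_k\beta(k/\lambda)D_k\Pi_kM_\xi u\,d\xi .$$
As $D_k$ is a polynomial in $k$ of degree $d-1$, (8) shows that the norms of $\mathcal L$ in $L^1$ and $L^\infty$ are at most $C\rho\lambda^{d-1}\le Cn$. By the Riesz–Thorin theorem,
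$$\|\mathcal Lh\|_p\le C\big(n^{p^*-1}\lambda^{1-d}\big)^{1/p^*}\|h\|_p .$$
For $p\ge2$, (7) and the $L^2$ bound also give
$$\|\mathcal Lh\|_p\le C\big(n\lambda^{1-2d/p}\big)^{1/2}\|h\|_p .$$
Insert either estimate in (9) and sum the geometric series. ∎

The other lower estimates use oscillating test functions. Let $[t_1,t_2]\subset(0,1)$, and let $\psi\in C^\infty(0,1)$ be real with $\psi'\ne0$ on $[t_1,t_2]$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(t_1,t_2)$, and put
$$\Gamma(t):=\varphi(|t|)e^{-i\tau\psi(|t|)} .$$
For $d=2$ and $T\in\mathcal T_{2\ell}$, put
$$G_T(x):=\tau^{1/2}\int_{\mathcal S}T(\xi)\Gamma(x\cdot\xi)\,d\xi .$$
By stationary phase, up to a negligible term,
$$G_1(x)=\varphi_\tau(|x|)e^{-i\tau\psi(|x|)}.\tag{10}$$
Here $\varphi_\tau$ is supported in $[t_1,t_2]$ and converges in $C^\infty$ to a nonzero multiple of $\varphi(t)|t\psi'(t)|^{-1/2}$.

**Lemma 3.** *There is $c_1>0$ such that the following holds for all radial $f$ with $\|f\|_1\le C$ and for every $M$.*

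(a) *If $m\le c_1\tau$, then $\big|\int_{\mathbb B}f(x)\Gamma(|x|)\,dx\big|\le C\,\mathcal{PA}_m(f)_1+O(\tau^{-M})$.*

(b) *Let $d=2$ and $2\ell\le c_1\tau$. Suppose that $T\in\mathcal T_{2\ell}$ vanishes at the wave vectors of $R\in\mathcal R_n$, and that $|T|\le2$, $\int T\ge\frac12$ and $\|R\|_1\le C$. Then, with $p'$ conjugate to $p$,*
$$\Big|\int_{\mathbb B}fG_1\Big|\le2\|f-R\|_p\|G_T\|_{p'}+O(\tau^{-M}).$$

*Proof.* Let $c_1$ be small and $w$ a fixed smooth function. By non-stationary phase, $\int_0^1\Gamma(t)w(t)e^{ik\arccos t}dt$ is negligible for $|k|\le2c_1\tau$.

(a) Let $P\in\mathcal P_m$ be a best approximant, so that $\|P\|_1\le2\|f\|_1$. Then $\mathcal AP$ is a combination of the functions $\cos(k\arccos|x|)$, $k\le m$. Its coefficients are bounded by a fixed power of $\tau$, by Nikol'skii's inequality. Hence $\int P(x)\Gamma(|x|)\,dx$ is negligible.

(b) Since $\Gamma$ is even,
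$$\int RG_T=\tau^{1/2}\sum_{k\text{ even}}\hat\Gamma(k)\int T(\xi)a_k(R,\xi)\,d\xi .$$
The terms with $k\ge2\ell$ vanish by (5). In the other terms $|a_k(R,\xi)|\le C\tau$, and $\hat\Gamma(k)=C\int_0^1\Gamma(t)\sin((k+1)\arccos t)\,dt$ is negligible. So $\int RG_T$ is negligible. Finally, $\int fG_T=\int T\cdot\int fG_1$, because $f$ is radial. ∎

**The lower estimates of $\mathcal{PA}$ and $\mathcal{ERA}$ in Theorems 1 and 2.** Take $\psi=\log$. The integrals of $f_\tau$ against $\Gamma(|x|)$ and, by (10), against $G_1$ are bounded away from zero for large $\tau$. For large $\tau=2^j$, the same integrals of $W$ have modulus at least $c\tau^{-s}$. Indeed, all the other frequencies $\pm2^l$ differ from $\tau$ by at least $\tau/2$, so their total contribution is negligible.

Lemma 3(a) now gives $\mathcal{PA}_m(f_\tau)_1\ge c$ for $m\le c_1\tau$. With $\tau=2^j\asymp m$, it also gives $\mathcal{PA}_m(W)_1\ge cm^{-s}$.

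For $m$ equidistributed directions in the disc, write $\xi=(\cos\vartheta,\sin\vartheta)$ and take $T=1-\cos2m\vartheta$. The phases $-\tau\log|x\cdot\xi|+l\vartheta$ have second derivative at least $\tau$ in $\vartheta$. So $\|G_T\|_\infty\le C$ by van der Corput's lemma. Lemma 3(b) with $p=1$ gives $\mathcal{ERA}_m(f_\tau)_1\ge c$ for $2m\le c_1\tau$, and likewise $\mathcal{ERA}_m(W)_1\ge cm^{-s}$. ∎

**Proof of Theorem 4.** We use the Carleson–Sjölin–Hörmander theorem [17]. Let $A(x,\vartheta)$ be smooth with compact support in $\mathbb R^2\times\mathbb R$, and let $\Psi$ be a smooth real phase. Suppose that the Jacobian of $(\partial_\vartheta\Psi,\partial^2_\vartheta\Psi)$ with respect to $x$ does not vanish on $\operatorname{supp}A$. Then
$$\Big\|\int Ae^{-i\tau\Psi}T(\vartheta)\,d\vartheta\Big\|_{L^q(\mathbb R^2)}\le C_q\tau^{-2/q}\|T\|_\infty,\qquad q>4 .$$

The function $a(t):=t\psi'(t)$ is not constant, so we can choose $[t_1,t_2]$ on which $aa'\ne0$. Let $R\in\mathcal R_n$ with $n\le c\tau$. We may assume $\|f-R\|_{4/3}\le1$, where $f=e^{i\tau\psi(|x|)}$. Take $T=1-K$, with $K$ from Lemma 1 for $\ell=2n$.

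Let $x$ have polar coordinates $(t,\phi)$, and put $u=\vartheta-\phi$. By evenness, $G_T$ is twice the integral over $|u|<\pi/2$, where the phase is $\Psi=\psi(t\cos u)$. We have
$$\partial_\vartheta\Psi=-a(t\cos u)\tan u,\qquad\frac{\partial(\partial_\vartheta\Psi,\partial_\vartheta^2\Psi)}{\partial(t,\phi)}\Big|_{u=0}=a(t)a'(t).$$
So on the support of the amplitude the Jacobian is nonzero for $|u|\le2u_0$, with some $u_0>0$.

Split the integral by a smooth cutoff in $u$. The part with $|u|\le2u_0$ has $L^q$ norm $O(\tau^{1/2-2/q})$. On the part with $|u|\ge u_0$, the derivative $\partial_\vartheta\Psi$ is bounded away from zero. The harmonics of $T$ have order at most $4c\tau$, so this part is negligible if $c$ is small.

Taking $q$ close to $4$, we get $\|G_T\|_4\le C_\delta\tau^{\delta/2}$. By (10), $|\int fG_1|$ is bounded away from zero. Lemma 3(b) with $p=4/3$ finishes the proof. ∎

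## 4 Two constructions in number fields

All constants in this section are absolute. We use the following consequence of the existence of infinite $2$-class field towers (Golod and Shafarevich [18], Martinet [19]; see also [11, Lemma 4.2]).

*There is $\Delta>1$ such that for every $L=2,4,8,\dots$ there exists a totally real number field of degree $L$ with discriminant at most $\Delta^L$.*

Regard this field as a subfield of $\mathbb R$, and let $\mathcal O$ be its ring of integers. For $a\in\mathcal O$, let $a^{(1)}=a,a^{(2)},\dots,a^{(L)}$ be its conjugates. They identify $\mathcal O$ with a lattice in $\mathbb R^L$, of covolume $v$. Let $\|\cdot\|$ be the maximum norm in $\mathbb R^L$. If $a\ne0$, then $\prod|a^{(i)}|\ge1$, and hence
$$\|a\|\ge1,\qquad|a|\ge\|a\|^{-L},\qquad\sum_i(a^{(i)})^2\ge L.\tag{11}$$

We show in the Appendix that every point of $\mathbb R^L$ is within distance $H:=64\Delta$ of $\mathcal O$. So $\mathcal O$ has a fundamental domain inside $[-H,H]^L$. It follows that $v\le(2H)^L$ and that, for $b_i\ge H$,
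$$v^{-1}\prod_i2(b_i-H)\le\#\{a\in\mathcal O:|a^{(i)}|\le b_i\text{ for all }i\}\le v^{-1}\prod_i2(b_i+H).\tag{12}$$

Our set of frequencies is
$$\Sigma:=\Big\{k\in\mathcal O:\ 0<\|k\|\le B,\ \sum_ik^{(i)}=0\Big\},\qquad B:=44H .$$
In the next two lemmas $Q$ is a sufficiently large absolute integer. The first lemma gives a kernel of Jackson type which has mean $1$ but is exponentially small at most points.

**Lemma 4.** *For large $L$ there is a nonnegative function*
$$V(t)=1+\sum_{k\in\Sigma}b_ke^{ikt},\qquad b_k\ge0,\qquad V(0)\le Q^L,$$
*such that $\int_I\sqrt V\,dt\le2^{1-L}|I|$ for every interval $I$ of length at least $Q^L$.*

*Proof.* Let $A_0:=\{a\in\mathcal O:\|a\|\le11H\}$. By (12),
$$\frac{|A_0+A_0|}{|A_0|^2}\le\frac{v\,(46H)^L}{(20H)^{2L}}\le0.23^L .$$
The trace $\sum a^{(i)}$ is an integer, so it takes at most $22HL+1$ values on $A_0$. Let $A$ be its largest level set in $A_0$. For large $L$ we have $|A+A|\le4^{-L}|A|^2$.

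Let $E$ be the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. By Cauchy–Schwarz, $E\ge|A|^4/|A+A|\ge4^L|A|^2$. Put
$$S(t):=\sum_{a\in A}e^{iat},\qquad V:=|S|^4/E .$$
The constant term of $V$ is $1$, and its other frequencies $a_1+a_2-a_3-a_4$ lie in $\Sigma$. Also $V(0)\le|A|^2$ and $\sqrt V\le2^{-L}|S|^2/|A|$.

By (11), $|A|\le(22H+1)^L$, and distinct elements of $A$ differ as real numbers by at least $(22H)^{-L}$. Therefore
$$\int_I|S|^2\le|A||I|+2|A|^2(22H)^L\le2|A||I|,$$
if $Q$ is large. ∎

The second lemma gives $N$ lines $k\mapsto j+ky_j$ which are evenly spread at $k=0$ and compressed at every $k\in\Sigma$.

**Lemma 5.** *There is $\gamma>0$ with the following property. For all integers $J\ge1$ and $N\ge Q^{JL}$ there are real numbers $y_1,\dots,y_N\in[1,3Q^{JL}]$ such that, for each $k\in\Sigma$, the set $\{j+ky_j:1\le j\le N\}$ is covered by at most $Ce^{-\gamma JL}N\log N$ intervals of length $1$.*

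*Proof.* Put $b:=1/(2B)$ and $\gamma:=b^2/8$. Choose $B_1\ge2H$ so large that
$$\frac{B_1+2(B+1)H}{B_1-H}\le e^\gamma .$$
Let $\mathcal X:=\{X\in\mathcal O:\|X\|\le B_1\}$. For each $X\in\mathcal X$ choose $Y(X)\in\mathcal O$ within distance $H$ of the vector $bX\in\mathbb R^L$. Then $\|Y(X)\|\le B_1$.

Let $k\in\Sigma$. The number $X+kY(X)$ belongs to $\mathcal O$. Its $i$-th conjugate has modulus at most $(1+bk^{(i)})B_1+BH$, where $|bk^{(i)}|\le\frac12$. We use $\log(1+u)\le u-u^2/4$ for $|u|\le\frac12$. Since $k$ has trace zero, (11) gives
$$\prod_i(1+bk^{(i)})\le\exp\Big(-\frac{b^2}4\sum_i(k^{(i)})^2\Big)\le e^{-2\gamma L}.$$
Both sides of (12) now yield
$$\#\{X+kY(X):X\in\mathcal X\}\le|\mathcal X|\prod_i\frac{(1+bk^{(i)})B_1+(B+1)H}{B_1-H}\le e^{-\gamma L}|\mathcal X|.\tag{13}$$

Next we use the elements of $\mathcal X$, as real numbers, as digits in the base $g:=(2B_1)^{3L}$. For $\mathbf X=(X_1,\dots,X_J)\in\mathcal X^J$ put
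$$u(\mathbf X):=\sum_{l=1}^Jg^lX_l,\qquad w(\mathbf X):=\sum_{l=1}^Jg^lY(X_l).$$
Then $|u|,|w|\le Q^{JL}$ if $Q$ is large. Let $l$ be the last position at which two strings differ. By (11), their values of $u$ differ by at least $g^l(2B_1)^{-L}-4B_1g^{l-1}\ge1$. So $U:=\{\lfloor u(\mathbf X)\rfloor\}$ consists of $|\mathcal X|^J$ distinct integers in $[-N,N]$. By (13), $u+kw$ takes at most $e^{-\gamma JL}|U|$ values.

If $t$ is a uniformly random integer in $(-N,2N]$, then $t+U$ contains a given $j\in\{1,\dots,N\}$ with probability $|U|/3N$. By the union bound, some $\lceil3N|U|^{-1}\log2N\rceil\le CN|U|^{-1}\log N$ translates of $U$ cover $\{1,\dots,N\}$.

For each $j$ fix a representation $j=t+\lfloor u(\mathbf X)\rfloor$ with one of these translates, and put $y_j:=w(\mathbf X)+2Q^{JL}$. Then
$$j+ky_j\in t+2kQ^{JL}+(u+kw)(\mathbf X)+(-1,0].$$
Counting the values of $t$ and of $u+kw$ proves the lemma. ∎

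## 5 A sparse quadrature formula: proof of (2)

Put
$$J:=\Big\lceil\frac{12\log2Q}{\gamma(2-p)}\Big\rceil .$$
For large $\tau$, let $L$ be the largest power of $2$ with $Q^{20JL}\le\tau$. Set
$$N:=Q^{4JL},\qquad\eta:=2^{-L},\qquad r:=\eta^{1/(8d)} .$$
Then, with an absolute constant $c_2\in(0,1)$,
$$N^5\le\tau<N^{10},\qquad N^{-1/4}\le\eta\le\tau^{-c_2(2-p)}.\tag{14}$$

**1. Integral representation.** Let $\phi$ be smooth, with $0\le\phi\le1$, $\phi(t)=0$ for $t\le1$, and $\phi(t)=1$ for $t\ge2$. All our waves will have multiples of the profile
$$F(t):=\phi(t/r)(1-\phi(t))\,t^{\alpha+i\tau},$$
which is supported in $[r,2]$. Let $\xi_1$ denote the first coordinate of $\xi$. For $x\in\mathbb B$,
$$\int F(x\cdot\xi)\,d\xi=|x|^{\alpha+i\tau}\int\phi(|x|\xi_1/r)\,\xi_1^\alpha\,e^{i\tau\log\xi_1}\,d\xi .$$

Split the last integral smoothly into parts with $\xi_1\le\frac34$ and $\xi_1\ge\frac12$. The first part is negligible by §2.5. In the second, the amplitude has uniformly bounded derivatives, and the phase has a single critical point, at $\xi_1=1$, which is nondegenerate. So there is a constant $\omega=\omega(d)\ne0$ such that the operator
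$$I[\nu](x):=\omega\,\tau^{(d-1)/2}\int_{\mathcal S}F(x\cdot\xi)\,d\nu(\xi)$$
satisfies $I[1](x)=F(|x|)+O(1/\tau)$ on $\mathbb B$. Here $\nu$ is a finite measure, and functions are identified with densities. Since $F(|x|)=f_\tau(x)$ for $2r\le|x|\le1$,
$$\|f_\tau-I[1]\|_p\le Cr^{d/p}+C/\tau\le C\eta^{1/16}.\tag{15}$$

**2. An $L^2$ estimate.** Let $[\nu]$ be the supremum of $\tau^{d-1}|\nu|(E)$ over all caps $E$ of radius $1/\tau$. Clearly $|\nu|(\mathcal S)\le C[\nu]$. We claim that
$$\|I[\nu]\|_2^2\le C[\nu]\,|\nu|(\mathcal S).\tag{16}$$

Write $F(t)=\int\tilde F(s)e^{ist}ds$. For $|s|\le\tau/4$ the value $\tilde F(s)$ is negligible, because $\tau/t-s\ge\tau/4$ on the support of $F$. These frequencies contribute at most $C|\nu|(\mathcal S)$ to $|I[\nu]|$, which is acceptable.

Multiply the rest of $I[\nu]$ by a Schwartz function $\zeta$ such that $|\zeta|\ge1$ on $\mathbb B$ and its Fourier transform $\tilde\zeta$ is supported in the unit ball. The Fourier transform of the product, at a point $z$, is a constant times
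$$\tau^{(d-1)/2}\iint_{|s|>\tau/4}\tilde F(s)\,\tilde\zeta(z-s\xi)\,ds\,d\nu(\xi).$$
For fixed $z$, only the $\xi$ in two caps of radius $C/\tau$ contribute. Hence
$$\iint_{|s|>\tau/4}|\tilde\zeta(z-s\xi)|\,ds\,d|\nu|\le C\tau^{1-d}[\nu].$$
Apply the Cauchy–Schwarz inequality with this weight and integrate in $z$. As $\int|F|^2\le C$, Plancherel's theorem gives (16).

**3. A weight on the sphere.** Let $\theta=\theta(\xi):=\arccos\xi_1$. Away from the two poles, the spherical gradient $\nabla\theta$ is a unit tangent vector with first coordinate $-\sin\theta$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{j\in\mathbb Z}\chi(t-j)=1$. With $V$ and $y_j$ from Lemmas 4 and 5, put
$$\chi_j(\xi):=\chi\Big(\frac{N\theta}\pi-j\Big),\qquad\sigma_j:=\frac{\pi y_j}N,\qquad\mu(\xi):=\sum_{j=2}^{N-2}\chi_j(\xi)\,V(-\tau\sigma_j\theta).$$
Note that $1/N\le\sigma_j\le3\pi N^{-3/4}$. Expanding $V$, we have
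$$\mu=\mu_0+\sum_{k\in\Sigma}b_k\mu_k,\qquad\mu_k:=\sum_{j=2}^{N-2}\chi_je^{-i\tau k\sigma_j\theta},\qquad|\mu_k|\le1 .$$
The function $1-\mu_0$ takes values in $[0,1]$ and vanishes outside two polar caps of radius $2\pi/N$. By (16),
$$\|I[1]-I[\mu_0]\|_2\le CN^{-1/2}\le C\eta,\qquad\|I[\mu_k]\|_2\le C.\tag{17}$$

**4. Concentration of the error terms.** Fix $k\in\Sigma$. The $j$-th term of $I[\mu_k](x)$ is an oscillatory integral with the phase $\Phi(\xi)=\log(x\cdot\xi)-k\sigma_j\theta$. On the support of its amplitude, $x\cdot\xi\ge r\ge1/N$, and $\xi$ is at distance at least $1/N$ from the poles. So the derivative bounds of §2.5 hold. Further,
$$\nabla\Phi=\frac x{x\cdot\xi}-(\xi+k\sigma_j\nabla\theta).$$

Both vectors on the right have length at least $1$, and the map $z\mapsto z/|z|$ does not increase distances between such vectors. Comparing the first coordinates of their images, we get
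$$|\nabla\Phi|\ge\Big|\frac{x_1}{|x|}-\cos(\theta+\arctan k\sigma_j)\Big|\ge\Big|\frac{x_1}{|x|}-\cos\frac{\pi(j+ky_j)}N\Big|-\frac4N .$$
Here we used $|\theta-\pi j/N|\le\pi/N$ and $|\arctan k\sigma_j-k\sigma_j|\le CN^{-9/4}$. Thus $I[\mu_k]$ is negligible outside the set
$$\Omega_k:=\Big\{x\in\mathbb B:\ \Big|\frac{x_1}{|x|}-\cos\frac{\pi(j+ky_j)}N\Big|\le\frac5N\ \text{ for some }j\Big\}.$$

By Lemma 5, the values of $x_1/|x|$ on $\Omega_k$ lie in a set of length at most $Ce^{-\gamma JL}\log N$. The distribution of $x_1/|x|$ has density at most $C(1-t^2)^{-1/2}$. Hence
$$\operatorname{meas}\Omega_k\le C(e^{-\gamma JL}\log N)^{1/2}\le Ce^{-\gamma JL/3}.$$
Now $\frac1p-\frac12\ge\frac{2-p}4$. Hölder's inequality, (17) and the choice of $J$ give
$$\|I[\mu_k]\|_p\le Ce^{-\gamma JL(2-p)/12}+O(1/\tau)\le C(2Q)^{-L}.$$
Since $\sum b_k\le Q^L$, we conclude that
$$\|I[\mu]-I[\mu_0]\|_p\le C\eta.\tag{18}$$

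**5. Discretization.** Take the formula of §2.4 of degree $m:=\lceil\tau/r^2\rceil$, with nodes $\xi^i$ and weights $w_i$. Put $\nu:=\sum w_i\mu(\xi^i)\delta_{\xi^i}$.

The function $\xi\mapsto\mu(\xi)F(x\cdot\xi)$ has $C^l$ norm $O(Q^L(\tau/r)^l)$, uniformly in $x\in\mathbb B$. So the quadrature error is $O(Q^Lr^l)$ for every $l$. By (14), $r$ is at most a fixed negative power of $\tau$. Therefore $I[\mu]-I[\nu]$ is negligible on $\mathbb B$.

**6. Removing most of the nodes.** Let $\nu'$ be the part of $\nu$ carried by the nodes with $\mu(\xi^i)>2\eta$. We have $\mu\ge0$ and $m\ge\tau$. So the separation of the nodes and the bound on the weights give $[\nu-\nu']\le C\eta$. By (16), $\|I[\nu]-I[\nu']\|_2\le C\eta$. Together with (15), (17) and (18), this shows that
$$\|f_\tau-I[\nu']\|_p\le C\eta^{1/16}.\tag{19}$$

The function $I[\nu']$ is a sum of planar waves, one for each remaining node. It remains to count these nodes. We have
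$$|\nabla\mu|\le CQ^L\tau N^{-3/4}\le C\tau N^{-1/2}\le Cm\eta^2 .$$
So, for large $\tau$, the remaining nodes are centres of disjoint caps of radius $c/m$ on which $\mu>\eta$. Their number is at most $Cm^{d-1}\operatorname{meas}\{\mu>\eta\}$.

If $\mu(\xi)>\eta$, then $V(-\tau\sigma_j\theta)>\eta$ for some $j$ with $|\theta-\pi j/N|\le\pi/N$. As $\theta$ runs through this interval, $\tau\sigma_j\theta$ runs through an interval of length at least $\tau/N^2\ge Q^L$. By Lemma 4 and Chebyshev's inequality, $V>\eta$ on at most a fraction $2\sqrt\eta$ of it. The distribution of $\theta$ has bounded density, so summing over $j$ gives $\operatorname{meas}\{\mu>\eta\}\le C\sqrt\eta$.

The number of waves is therefore at most
$$C\tau^{d-1}r^{-2(d-1)}\eta^{1/2}\le C\tau^{d-1}\eta^{1/4}.$$
In view of (14) and (19), this proves (2) with $c_0:=c_2/17$. The lower estimates were proved in Section 3, so Theorem 1 is established. ∎

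## 6 Proofs of Theorems 2 and 3

**Theorem 2.** Put $\alpha=s+2$ and $l=\lfloor s\rfloor+1$, so that $W=\sum2^{-js}\operatorname{Re}f_{2^j}$. We have $\|f_\tau\|_{C^l}\le C\tau^l$ for $\tau\ge1$. Jackson's theorem gives
$$\mathcal{PA}_m(f_\tau)_\infty\le C\min\{1,(\tau/m)^l\},$$
and so $\mathcal{PA}_m(W)_\infty\le Cm^{-s}$. With the lower estimates of Section 3, this proves the claims about $\mathcal{PA}$ and $\mathcal{ERA}$. For $p\ge2$, the claim about $\mathcal{NRA}$ follows from (1) and from Lemma 2 with $p=2$.

Let $p<2$. Fix a small $a>0$, and for large $m$ split the series into three parts.

- The terms with $2^j\le m^{1-a}$ are approximated by one polynomial of degree $m$, with total error $O(m^{-s-a(l-s)})$.
- The terms with $2^j>m^{1+a}$ are dropped, with error $O(m^{-s-as})$.
- The other terms are approximated by (2). This takes $O(m^{(1+a)(d-1-\varepsilon)})$ waves and gives the error $O(m^{-(1-a)(s+\varepsilon)})$.

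If $a$ is small, we have used $O(m^{d-1})$ waves, and the error is $O(m^{-s-a'})$ for some $a'>0$. ∎

**Theorem 3(b).** Lemma 2 gives $\kappa(d,p)\ge(d-1)(p-1)$ for $1<p<2$, and this is trivial for $p=1$. No $\kappa>d-1-\varepsilon$ is admissible, by Theorem 1 with $m=\lfloor c\tau\rfloor$ and $n=\lceil\tau^{d-1-\varepsilon}\rceil$. ∎

**Theorem 3(a).** For $p<\infty$, the stated value is $\kappa:=\max\{\frac{2d}p-1,\frac{d-1}{p-1}\}$, which is admissible by Lemma 2. Put $\kappa:=0$ for $p=\infty$. We must show that (3) fails when $n/m^\kappa\to\infty$.

Let $g\ne0$ be a radial Schwartz function whose Fourier transform has compact support away from the origin. Fourier inversion in polar coordinates gives $g(x)=\int F(x\cdot\xi)\,d\xi$, with a Schwartz function $F$ on $\mathbb R$. Take $f(x):=g(\lambda x)$, where $\lambda=C_0m$ and $C_0$ is a large constant.

A best approximant $P\in\mathcal P_m$ has $\|P\|_p\le2\|f\|_p\le C\lambda^{-d/p}$. Consider first differences with step $1/\lambda$ in the variable $x_1$, measured in $L^p(\frac14\mathbb B)$. The difference of $f$ has norm at least $c\lambda^{-d/p}$. By Bernstein's inequality in the interior of the ball, the difference of $P$ has norm at most $C(m/\lambda)\lambda^{-d/p}$. Hence, if $C_0$ is large,
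$$\mathcal{PA}_m(f)_p\ge c\lambda^{-d/p}.\tag{20}$$

Now let $R(x):=\frac1n\sum_{j=1}^nF(\lambda x\cdot\xi_j)$. For $p<\infty$, choose the $\xi_j$ independently and uniformly on $\mathcal S$. We have $\int|F(\lambda x\cdot\xi)|^qd\xi\le C(1+\lambda|x|)^{-1}$ for $q=2$ and $q=p$.

Rosenthal's inequality [20] bounds $\mathbb E|\sum X_j|^p$, for independent centred variables, by $C\big((\sum\mathbb E|X_j|^2)^{p/2}+\sum\mathbb E|X_j|^p\big)$. Applying it at each $x$ and integrating, we get
$$\lambda^d\,\mathbb E\|f-R\|_p^p\le Cn^{-p/2}\int_{|y|\le\lambda}\frac{dy}{(1+|y|)^{p/2}}+Cn^{1-p}\lambda^{d-1}.$$
The integral is $O(\lambda^{d-p/2})$ for $p<2d$, and $O(\log\lambda)$ otherwise. In both cases the right side is at most $C(\lambda^\kappa/n)^{p/2}+C(\lambda^\kappa/n)^{p-1}$. By (20), $\mathcal{NRA}_n(f)_p/\mathcal{PA}_m(f)_p\to0$ as $n/m^\kappa\to\infty$.

For $p=\infty$, integration by parts bounds $\|f-R\|_\infty$ by $\int|F'|$ times the discrepancy of $\{\xi_j\}$ with respect to spherical caps. For a uniformly distributed sequence this tends to zero as $n\to\infty$, independently of $\lambda$. Again (20) finishes the proof. ∎

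## 7 Comments and open problems

**1.** The gain for harmonic functions in [3] comes from a collapse of wave vectors. The approximants of Section 5 work differently. They use a single profile and positive weights, and their wave vectors form a sparse subset of the nodes of an ordinary cubature formula.

**2.** The value of $\kappa(d,p)$ for $p<2$ remains open. Our constant $c_0$ is very small, and we do not know whether $\kappa(d,1)>0$.

**3.** The proof of Theorem 4 stops at $p=4/3$, the exponent dual to the planar restriction exponent. We do not know whether other phases, for example $\psi(t)=t$, admit a power saving in $L^1$.

## 8 Appendix. The covering radius of $\mathcal O$

We prove that every $y\in\mathbb R^L$ is within distance $H=64\Delta$ of $\mathcal O$. The argument is of the same kind as that of [11, Lemma 4.3].

The dual lattice $\mathcal O^*$ is the inverse different, whose norm is the reciprocal of the discriminant. So every nonzero $z\in\Delta\mathcal O^*$ satisfies $\prod|z_i|\ge1$. In particular, each half-open unit cube contains at most one point of $\Delta\mathcal O^*$.

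Let $\Lambda(y):=\prod(1-|y_i|/H)_+$. By Poisson summation,
$$\frac v{H^L}\sum_{a\in\mathcal O}\Lambda(y-a)\ge1-\sum_{0\ne z\in\Delta\mathcal O^*}\prod_i\Big(\frac{\sin64\pi z_i}{64\pi z_i}\Big)^2 .$$
Each factor is at most
$$\min\{1,(64|z_i|)^{-2}\}\le\tfrac18|z_i|^{-1/2}\min\{1,|z_i|^{-3/2}\}.$$
Using $\prod|z_i|\ge1$ and summing over the unit cubes with integer vertices, we bound the sum over $z$ by
$$8^{-L}\Big(2+2\sum_{j\ge1}j^{-3/2}\Big)^L<1 .$$
Hence $\Lambda(y-a)>0$ for some $a\in\mathcal O$, that is, $\|y-a\|<H$. ∎

## References

[1] K.I. Oskolkov. *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas.* IMI Preprint 1997:09, University of South Carolina.

[2] V.N. Konovalov, D. Leviatan, V.E. Maiorov. *Approximation by polynomials and ridge functions of classes of s-monotone radial functions.* J. Approx. Theory **152** (2008), 20–51.

[3] K.I. Oskolkov. *Linear and nonlinear methods of relief approximation.* J. Math. Sci. **155** (2008), 129–152.

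[4] V.E. Maiorov. *Best approximation by ridge functions in $L_p$-spaces.* Ukrainian Math. J. **62** (2010), 452–466.

[5] Yu. Malykhin. *Widths and rigidity.* Sb. Math. **215** (2024).

[6] A. Sinai. *Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$.* arXiv:2608.12170.

[7] Yu. Malykhin. *Low-dimensional approximation of uniformly bounded orthonormal systems.* arXiv:2609.37790.

[8] C. Fefferman. *The multiplier problem for the ball.* Ann. of Math. **94** (1971), 330–336.

[9] B. Green, I. Ruzsa. *On the arithmetic Kakeya conjecture of Katz and Tao.* Period. Math. Hungar. **78** (2019), 135–151.

[10] N. Alon et al. *Remarks on the disproof of the unit distance conjecture.* Preprint, 2026.

[11] H. Cairo, I. Gottlieb Fenves, V. Kovač, I. Oliveira, D. Zakharov, R. Zhang. *Power loss for the local Mizohata–Takeuchi estimate on smooth hypersurfaces.* arXiv:2611.22465.

[12] P.P. Petrushev. *Approximation by ridge functions and neural networks.* SIAM J. Math. Anal. **30** (1998), 155–189.

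[13] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[14] Y. Xu. *Summability of Fourier orthogonal series for Jacobi weight on a ball in $\mathbb R^d$.* Trans. Amer. Math. Soc. **351** (1999), 2439–2458.

[15] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

[16] E.M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

[17] L. Hörmander. *Oscillatory integrals and multipliers on $FL^p$.* Ark. Mat. **11** (1973), 1–11.

[18] E.S. Golod, I.R. Shafarevich. *On the class field tower.* Izv. Akad. Nauk SSSR Ser. Mat. **28** (1964), 261–272.

[19] J. Martinet. *Tours de corps de classes et estimations de discriminants.* Invent. Math. **44** (1978), 65–73.

[20] H.P. Rosenthal. *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables.* Israel J. Math. **8** (1970), 273–303.
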